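\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\LL}{\mathcal{L}^2_{\mathcal F}}
\newcommand{\SF}{\mathcal{S}^2_{\mathcal F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof of the Equilibrium Maximum Principle for Time-Inconsistent LQ Control of Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

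\begin{abstract}
We give a short proof of the maximum principle of Alia, Chighoub and Sohail for open-loop Nash equilibria of time-inconsistent linear quadratic problems with jumps. The coefficients are deterministic and continuous, the jump coefficients are bounded in $L^2$ of the L\'evy measure, and the weights may be indefinite and depend on the initial time. One application of It\^o's product rule gives the cost of a spike variation exactly, with a remainder controlled by an ordinary differential equation. The characterization follows at every time, with the equilibrium conditions read as limits of conditional averages from the right. By separating the two time variables of the adjoint flow, we show that these limits equal the point values at almost every time. Some such reading is necessary: examples show that the statement with point values at every time is false.
\end{abstract}

\textbf{Key words}: Stochastic maximum principle, Time inconsistency, Linear quadratic problem, Open-loop equilibrium, Jump diffusion.

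\section{Introduction}

Non-exponential discounting and mean-variance criteria lead to control problems for which Bellman's principle fails. Alia, Chighoub and Sohail \cite{ACS} study a linear quadratic (LQ) model that contains both features. Starting from a pair $(t,\xi)$, the state solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(s)={}&\{AX+Bu+b\}\,ds+\sum_{j=1}^d\{C_jX+D_ju+\sigma_j\}\,dW^j(s)\\
&+\int_Z\{E(s,z)X(s-)+F(s,z)u(s)+c(s,z)\}\,\tilde N(ds,dz),\quad s\in[t,T],\\
X(t)={}&\xi,
\end{aligned}\right.
\end{equation}
and, with $\E^t=\E[\,\cdot\,|\mathcal F_t]$, the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(t,\xi,u)=\E^t\Big[&\frac12\int_t^T\big(\ip{Q(t,s)X}{X}+\ip{\bar Q(t,s)\E^tX}{\E^tX}+\ip{R(t,s)u}{u}\big)\,ds\\
&+\frac12\ip{G(t)X(T)}{X(T)}+\frac12\ip{\bar G(t)\E^tX(T)}{\E^tX(T)}\\
&+\ip{\mu_1(t)\xi+\mu_2(t)}{X(T)}\Big].
\end{aligned}
\end{equation}
Here and below the argument $s$ is often omitted. Their main result, \cite[Theorem 3.2]{ACS}, characterizes open-loop Nash equilibria by a first order and a second order condition on the diagonal $s=t$ of a flow of adjoint equations. No sign is imposed on the weights.

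The treatment of time inconsistency as a game goes back to Strotz \cite{Strotz}. Hu, Jin and Zhou \cite{HJZ1} introduced open-loop equilibria for Brownian LQ problems and expanded the cost by Peng's method \cite{Peng}. The proof in \cite{ACS} uses the version of that method with jumps \cite{TL}: it splits the variation of the state into two processes, estimates their moments, and applies It\^o's formula twice. For $Q,R,G$ nonnegative and independent of $t$, Hu, Jin and Zhou \cite{HJZ2} gave a necessary and sufficient condition in averaged form, and made it pointwise at almost every time through a stochastic Lebesgue differentiation lemma. Sun and Guo \cite{SG} extended this work to jumps. Wang \cite{W1,W2} treated indefinite weights independent of $t$, without jumps. He does not split the variation, but uses a moment estimate for it and an auxiliary backward stochastic differential equation (BSDE), which he then decouples. For costs depending on $t$, Yan and Yong \cite{YY} have a characterization that retains a limit. Hamaguchi \cite{Ham} showed that the diagonal of a two-parameter integrand can be ill defined under mere continuity in $t$, and constructed it under continuous differentiability in $t$. Some of these papers allow random coefficients or nonlinear systems, which we do not consider.

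Our purpose is to prove the theorem of \cite{ACS} by a shorter route. Let $Y$ be the variation of the state, and let $p$ and $P$ be the two adjoint processes. We apply the product rule once, to $\ip{p+\frac12PY}{Y}$. Every remainder term then involves only $\E^tY$, which solves an ordinary differential equation. Thus the expansion needs no splitting, no moment estimate in the length of the spike, and no auxiliary BSDE.

One point in the statement of \cite{ACS} has to be corrected. Its conditions evaluate, at every time, processes that are defined only almost everywhere, and with this literal reading both implications are false (Section 4.2). We prove the equivalence at \emph{every} time with values at $s=t$ read as right means. We then show that right means and point values agree at almost every time, a step that is not justified in \cite{ACS}. For this we use Parseval's identity and the classical differentiation and maximal theorems. Continuity of the weights suffices, and the stochastic differentiation lemma of \cite{HJZ2} is not needed.

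Three ingredients have direct precedents. The averaged first order condition is that of \cite[Corollary 3.2]{HJZ2}. The observation that $\mathcal F_t$-measurable data do not affect the martingale part of the adjoint process comes from \cite[Proposition 3.3]{HJZ2}. The process $\frac12PY$ occurs in the solution of Wang's auxiliary equation \cite[Lemma 3.2]{W2}.

Section 2 fixes the setting. Section 3 states and proves the maximum principle. Section 4 discusses the exceptional times and gives the examples. The two lemmas of Section 3 are proved in the Appendix.

\section{Problem setting}

The filtration $(\mathcal F_t)_{t\in[0,T]}$ is the augmented one generated by a $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on $[0,T]\times Z$, where $Z\subset\R\setminus\{0\}$. The L\'evy measure $\theta$ of $N$ is $\sigma$-finite, and $\tilde N(ds,dz)=N(ds,dz)-\theta(dz)\,ds$.

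\subsection{Notations}

Let $V$ be a separable Hilbert space.
\begin{itemize}
\item $S^n$ is the space of symmetric $n\times n$ matrices, and $D[0,T]=\{(t,s):0\le t\le s\le T\}$.
\item $\LL(t,T;V)$ consists of the measurable adapted processes $f$ with $\E\int_t^T|f|^2ds<\infty$.
\item $\SF(t,T;V)$ consists of the c\`adl\`ag adapted processes $f$ with $\E\|f\|_\infty^2<\infty$, where $\|f\|_\infty=\sup_s|f(s)|$.
\item $K$ is a constant that depends only on the coefficients and $T$, and may change from line to line.
\end{itemize}
To treat the two noises together, put $\U=(\R^n)^d\times L^2(\theta;\R^n)$. For a $\U$-valued process $\kappa=(\kappa_1,\dots,\kappa_d,\kappa_0)$, write
\[
\kappa\,dM=\sum_{j=1}^d\kappa_j\,dW^j+\int_Z\kappa_0(z)\,\tilde N(ds,dz),
\]
a predictable version of the integrand being understood. Define $\bC(s):\R^n\to\U$, $\bD(s):\R^m\to\U$ and $\boldsymbol\sigma(s)\in\U$ by
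\[
\bC x=(C_1x,\dots,C_dx,Ex),\qquad \bD u=(D_1u,\dots,D_du,Fu),\qquad \boldsymbol\sigma=(\sigma_1,\dots,\sigma_d,c).
\]
A star denotes the adjoint operator, and $n\times n$ matrices act on $\U$ componentwise. Equation \eqref{state} now reads
\[
dX=(AX+Bu+b)\,ds+(\bC X+\bD u+\boldsymbol\sigma)\,dM.
\]

\subsection{Problem statement}

The admissible controls are the elements of $\LL(0,T;\R^m)$, and the initial state $x_0\in\R^n$ is fixed. At time $t$ the controller seeks to minimize \eqref{cost} subject to \eqref{state}. We assume the following.
\begin{enumerate}
\item[\textbf{(H1)}] All coefficients in \eqref{state} and \eqref{cost} are deterministic and continuous. The matrices $Q,\bar Q,R$, defined on $D[0,T]$, and $G,\bar G$, defined on $[0,T]$, are symmetric. Moreover $\sup_s\int_Z(|E|^2+|F|^2+|c|^2)(s,z)\,\theta(dz)<\infty$.
\end{enumerate}
This is assumption (H1) of \cite{ACS}, together with the usual bound that makes \eqref{state} well posed, which is left implicit there.

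\subsection{Standard facts}

We use the following four facts without proof.

\smallskip\noindent\textbf{(F1)} \emph{Linear equations} \cite{TL,BBP}. For $\xi\in L^2(\mathcal F_t)$ and admissible $u$, equation \eqref{state} has a unique solution in $\SF$. For $\zeta\in L^2(\mathcal F_T;\R^n)$ and $h\in\LL(t,T;\R^n)$, the BSDE
\[
dy=-\{A^\top y+\bC^*\kappa+h\}\,ds+\kappa\,dM,\qquad y(T)=\zeta,
\]
has a unique solution in $\SF(t,T;\R^n)\times\LL(t,T;\U)$, and
\[
\E\Big[\|y\|_\infty^2+\int_t^T|\kappa|^2ds\Big]\le K\,\E\Big[|\zeta|^2+\int_t^T|h|^2ds\Big].
\]

\noindent\textbf{(F2)} \emph{It\^o's product rule.} If $y_1,y_2\in\SF$ and $dy_i=a_i\,ds+\kappa_i\,dM$ with $a_i,\kappa_i\in\LL$, then
\[
\E^t\ip{y_1(T)}{y_2(T)}=\ip{y_1(t)}{y_2(t)}+\E^t\int_t^T\big(\ip{a_1}{y_2}+\ip{y_1}{a_2}+\ip{\kappa_1}{\kappa_2}\big)\,ds .
\]

\noindent\textbf{(F3)} \emph{The theorems of Lebesgue and Hardy--Littlewood} \cite[Section 2.3]{HNVW}. Let $f\in L^2(0,T;V)$. Almost every $t$ is a Lebesgue point of $f$, so that $\frac1\eps\int_t^{t+\eps}|f(s)-f(t)|\,ds\to0$. The maximal function $\mathcal Mf(t)=\sup_{0<\eps\le T-t}\frac1\eps\int_t^{t+\eps}|f|\,ds$ satisfies $\|\mathcal Mf\|_{L^2}\le K\|f\|_{L^2}$.

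\smallskip\noindent\textbf{(F4)} \emph{Conditional dominated convergence.} Let $\zeta_\eps$ be continuous in $\eps>0$ and dominated by an integrable variable. If $\zeta_\eps\to\zeta$ a.s.\ as $\eps\downarrow0$, then $\E^t\zeta_\eps\to\E^t\zeta$ a.s.

\smallskip
Throughout, conditional expectations depending on $\eps$ are taken in their versions continuous in $\eps$, and limits in $\eps$ are almost sure.

\section{Characterization of equilibrium controls}

Fix an admissible control $\hat u$, and let $\hat X$ be its state process started from $(0,x_0)$. For $t\in[0,T)$, $v\in L^2(\mathcal F_t;\R^m)$ and $0<\eps\le T-t$, put $u^\eps=\hat u+v1_{[t,t+\eps)}$. At $t=T$ there is nothing to vary.

\begin{definition}[Open-loop Nash equilibrium \cite{HJZ1,ACS}]
The control $\hat u$ is an equilibrium if, for every $t\in[0,T)$ and every $v\in L^2(\mathcal F_t;\R^m)$,
\begin{equation}\label{eq}
\lim_{\eps\downarrow0}\frac1\eps\big\{J(t,\hat X(t),u^\eps)-J(t,\hat X(t),\hat u)\big\}\ge0 .
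\end{equation}
\end{definition}

\subsection{The adjoint flow}

For each $t$, let $p=p(\cdot;t)$ and $\bq=\bq(\cdot;t)=(q_1,\dots,q_d,r)$ be the unique solution on $[t,T]$, given by (F1), of the first order adjoint equation
\begin{equation}\label{adj1}
\left\{
\begin{aligned}
dp&=-\{A^\top p+\bC^*\bq-Q(t,s)\hat X-\bar Q(t,s)\E^t\hat X\}\,ds+\bq\,dM,\\
p(T;t)&=-G(t)\hat X(T)-\bar G(t)\E^t\hat X(T)-\mu_1(t)\hat X(t)-\mu_2(t).
\end{aligned}\right.
\end{equation}
The second order adjoint equation is the linear ordinary differential equation
\begin{equation}\label{adj2}
\partial_sP=-\{A^\top P+PA+\bC^*P\bC-Q(t,s)\},\qquad P(T;t)=-G(t).
\end{equation}
Its unique solution $P(s;t)$ is symmetric, and is continuous on $D[0,T]$ by Gronwall's inequality. These are equations (3.4) and (3.7) of \cite{ACS}. Set
\begin{align*}
\Lambda(s;t)&=R(t,s)\hat u(s)-B(s)^\top p(s;t)-\bD(s)^*\bq(s;t),\\
H(s;t)&=R(t,s)-\bD(s)^*P(s;t)\bD(s).
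\end{align*}
Along $(\hat X,p,\bq)$, the Hamiltonian is
\begin{align*}
\mathbb H(s;t,u)={}&\ip{p}{A\hat X+Bu+b}+\ip{\bq}{\bC\hat X+\bD u+\boldsymbol\sigma}\\
&-\tfrac12\big(\ip{Ru}{u}+\ip{Q\hat X}{\hat X}+\ip{\bar Q\E^t\hat X}{\E^t\hat X}\big).
\end{align*}
Its increment, with the second order correction, is
\begin{equation}\label{Delta}
\begin{aligned}
\Delta(s;t,u)&:=\mathbb H(s;t,\hat u(s)+u)-\mathbb H(s;t,\hat u(s))+\tfrac12\ip{P(s;t)\bD u}{\bD u}\\
&\phantom{:}=-\ip{\Lambda(s;t)}{u}-\tfrac12\ip{H(s;t)u}{u}.
\end{aligned}
\end{equation}

The maximum principle concerns these quantities at $s=t$. However, \eqref{adj1} determines $\bq(s;t)$ only for almost every $s$. For $f\in\LL(t,T;V)$ we therefore define the \emph{right mean}
\[
f(t+)=\lim_{\eps\downarrow0}\frac1\eps\,\E^t\int_t^{t+\eps}f(s)\,ds
\]
whenever the limit exists. It does not depend on the version of $f$. By (F4), it equals $f(t)$ if $f$ is right-continuous at $t$ and dominated by an integrable variable.

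The next lemma selects a version of $\bq$ for which point values on the diagonal also make sense. Let $\pi(\cdot;t)$ solve, path by path,
\begin{equation}\label{pi}
\partial_s\pi=-A^\top\pi+\bar Q(t,s)\hat X(s),\qquad
\pi(T;t)=-\bar G(t)\hat X(T)-\mu_1(t)\hat X(t)-\mu_2(t).
\end{equation}
Gronwall's inequality gives $|\pi(s;t)|\le K(1+\|\hat X\|_\infty)$.

\begin{lemma}\label{sep}
Under \textbf{(H1)} there are a continuous deterministic map $k=(k_i):[0,T]\to\ell^2$ and processes $(p_i,\bq_i)\in\SF(0,T;\R^n)\times\LL(0,T;\U)$ such that
\begin{equation}\label{HS}
\sum_i\E\int_0^T\big(|p_i|^2+|\bq_i|^2\big)\,ds<\infty
\end{equation}
and, for every $t$, with convergence in $\SF$ and $\LL$ respectively,
\begin{equation}\label{series}
p(s;t)=\sum_ik_i(t)p_i(s)+\E^t\pi(s;t),\qquad \bq(s;t)=\sum_ik_i(t)\bq_i(s).
\end{equation}
If $Q$ and $G$ are $\frac12$-H\"older in $t$, uniformly in $s$, then so is $k$.
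\end{lemma}

The proof is in Appendix \textbf{A.1}. By \eqref{HS}, both series converge absolutely outside a $ds\otimes d\mathbb P$-null set that does not depend on $t$. We use the version of $\bq$ given by \eqref{series}.

\subsection{The maximum principle for equilibria}

\begin{theorem}\label{main}
Let \textbf{(H1)} hold and let $\hat u$ be admissible.
\begin{enumerate}
\item[(i)] For every $t\in[0,T)$ the following assertions, each of which includes the existence of its limits, are equivalent:
\begin{enumerate}
\item[(a)] inequality \eqref{eq} holds for all $v\in L^2(\mathcal F_t;\R^m)$;
\item[(b)] $\Delta(t+;t,u)\le0$ a.s., for all $u\in\R^m$;
\item[(c)] $\Lambda(t+;t)=0$ a.s., and $H(t+;t)\ge0$.
\end{enumerate}
Hence $\hat u$ is an equilibrium if and only if (b), or equivalently (c), holds for every $t\in[0,T)$.
\item[(ii)] For almost every $t$,
\begin{equation}\label{regular}
\Lambda(t+;t)=\Lambda(t;t)\ \text{ a.s.},\qquad H(t+;t)=H(t;t).
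\end{equation}
At each $t$ where \eqref{regular} holds, (b) is the variational inequality $\Delta(t;t,u)\le0$, and (c) consists of the first order condition
\begin{equation}\label{first}
R(t,t)\hat u(t)-B(t)^\top p(t;t)-\sum_{j=1}^dD_j(t)^\top q_j(t;t)-\int_ZF(t,z)^\top r(t,z;t)\,\theta(dz)=0\quad\text{a.s.}
\end{equation}
and the second order condition
\begin{equation}\label{second}
R(t,t)-\sum_{j=1}^dD_j(t)^\top P(t;t)D_j(t)-\int_ZF(t,z)^\top P(t;t)F(t,z)\,\theta(dz)\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

The three conditions in (ii) are (3.11)--(3.13) of \cite{ACS}. Part (i) does not use Lemma \ref{sep}. It rests only on the following expansion, proved in Appendix \textbf{A.2}.

\begin{lemma}\label{exp}
Under \textbf{(H1)}, for all $t\in[0,T)$, $v\in L^2(\mathcal F_t;\R^m)$ and $0<\eps\le T-t$,
\[
J(t,\hat X(t),u^\eps)-J(t,\hat X(t),\hat u)
=\E^t\int_t^{t+\eps}\Big(\ip{\Lambda(s;t)}{v}+\tfrac12\ip{H(s;t)v}{v}\Big)ds+\rho_\eps,
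\]
where $|\rho_\eps|\le K\eps^2|v|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Put
\[
\Lambda_\eps=\frac1\eps\,\E^t\int_t^{t+\eps}\Lambda(s;t)\,ds,\qquad H_\eps=\frac1\eps\int_t^{t+\eps}H(s;t)\,ds .
\]
By Lemma \ref{exp}, the quotient in \eqref{eq} differs from $\ip{\Lambda_\eps}{v}+\frac12\ip{H_\eps v}{v}$ by at most $K\eps|v|^2$. So (c) implies (a) and, by \eqref{Delta}, (a) implies (b).

Assume (b). Take $u=\pm e_j/l$, where $e_j$ is a coordinate vector and $l\ge1$ is an integer. Since $|H_\eps|\le K$, we obtain $\limsup_{\eps\downarrow0}|\ip{\Lambda_\eps}{e_j}|\le K/l$ a.s. Hence $\Lambda_\eps\to0$ a.s. Now (b) says that $\ip{H_\eps u}{u}$ has a nonnegative limit for every $u$. By polarization, $H_\eps$ converges to a nonnegative matrix. This is (c).

(ii) By continuity of $R$ and $P$, we have $H(s;t)-H(s;s)\to0$ as $s\downarrow t$. Therefore $H(t+;t)=H(t;t)$ at each Lebesgue point of $s\mapsto H(s;s)$.

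For $\Lambda$, put $\lambda_i=B^\top p_i+\bD^*\bq_i$. By \eqref{HS}, the $\ell^2(\R^m)$-valued process $\varphi=(\hat u,\lambda_1,\lambda_2,\dots)$ is square integrable on $[0,T]\times\Omega$. Define
\begin{equation}\label{L}
L(s;t)=R(t,s)\hat u(s)-\sum_ik_i(t)\lambda_i(s)-B(s)^\top\pi(s;t).
\end{equation}
By \eqref{series}, for almost every $s$ and all $t\le s$,
\begin{equation}\label{LL}
\E^t\Lambda(s;t)=\E^tL(s;t)\ \text{ a.s.},\qquad\text{and in particular}\qquad\Lambda(s;s)=\E^sL(s;s)\ \text{ a.s.}
\end{equation}
By (F3) and Fubini's theorem, almost every $t$ has two properties: it is a.s.\ a Lebesgue point of the path of $\varphi$, and $\E[(\mathcal M\varphi(t))^2]<\infty$. For such $t$, formula \eqref{L} shows that $\frac1\eps\int_t^{t+\eps}L(s;t)\,ds$ tends a.s.\ to $L(t;t)$ and is dominated by $K(1+\|\hat X\|_\infty+\mathcal M\varphi(t))$. Then (F4) and \eqref{LL} give $\Lambda(t+;t)=\E^tL(t;t)=\Lambda(t;t)$ for almost every $t$.

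The last assertion follows from \eqref{Delta} and the definitions of $\Lambda$ and $H$.
\end{proof}

\begin{remark}\label{rem}
Suppose that $s\mapsto F(s,\cdot)$ is continuous in $L^2(\theta)$. Then $H$ is continuous on $D[0,T]$, so the second condition in (c) is \eqref{second} at every $t$. Suppose also that $\hat u$ and each $\bq(\cdot;t)$ have versions in $\SF$. For those versions \eqref{regular} holds at every $t<T$, and \cite[Theorem 3.2]{ACS} is valid on $[0,T)$ exactly as written.
\end{remark}

\section{The pointwise conditions at exceptional times}

\subsection{H\"older continuous discounting}

By Theorem \ref{main}, conditions \eqref{first} and \eqref{second} hold for almost every $t$ if and only if (a) holds for almost every $t$. With slightly more regularity they give (a) for every $t$, as in \cite[Theorem 3.5]{HJZ2}.

\begin{corollary}\label{holder}
Let \textbf{(H1)} hold. Assume that $s\mapsto F(s,\cdot)$ is continuous in $L^2(\theta)$, and that $Q$, $R$ and $G$ are $\frac12$-H\"older in $t$, uniformly in $s$. Then an admissible control $\hat u$ is an equilibrium if and only if \eqref{first} holds for almost every $t$ and \eqref{second} holds for every $t$.
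\end{corollary}

\begin{proof}
By Theorem \ref{main} and Remark \ref{rem}, we need only show that if $\Lambda(s;s)=0$ for almost every $s$, then $\Lambda(t+;t)=0$ for every $t<T$. In that case \eqref{LL} gives $\Lambda_\eps=\E^t\zeta_\eps$, where
\[
\zeta_\eps=\frac1\eps\int_t^{t+\eps}\big(L(s;t)-L(s;s)\big)\,ds .
\]
Since $R$ and $k$ are $\frac12$-H\"older in $t$, the Cauchy--Schwarz inequality yields
\[
|\zeta_\eps|\le K\Big(\int_t^{t+\eps}|\varphi|^2ds\Big)^{1/2}+K\sup_{t\le s\le t+\eps}|\pi(s;t)-\pi(s;s)| .
\]
Both terms are dominated by an integrable variable and tend to zero. For the second, apply Gronwall's inequality to \eqref{pi} and use the right-continuity of $\hat X$. We conclude by (F4).
\end{proof}

\subsection{Two examples}

Take $n=m=d=1$, and let every coefficient in \eqref{state} and \eqref{cost} vanish except $R$. Then $\Lambda(s;t)=R(t,s)\hat u(s)$ and $H(s;t)=R(t,s)$.

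\smallskip
\emph{The pointwise conditions need not hold at every time.} Let $R=1$ and $\hat u=1_{\{0\}}$. This control is an equilibrium, but \eqref{first} fails at $t=0$.

\smallskip
\emph{The pointwise conditions at every time do not imply equilibrium.} Let $0<\alpha<\frac12$, $R(t,s)=(s-t)^\alpha$, and $\hat u(s)=s^{-\alpha}$ for $s>0$. This control is admissible. Since $R(t,t)=0$, conditions \eqref{first} and \eqref{second} hold at every $t$, whatever versions are chosen. However,
\[
J(0,x_0,u^\eps)-J(0,x_0,\hat u)=\eps v+\frac{\eps^{1+\alpha}}{2(1+\alpha)}\,v^2,
\]
so \eqref{eq} fails for $t=0$ and $v=-1$. Thus the right means in Theorem \ref{main}(i) cannot be replaced by point values under (H1) alone, and the exponent $\frac12$ in Corollary \ref{holder} cannot be lowered.

\bigskip
\noindent{\Large Conclusion.} \textit{For the LQ model with jumps and deterministic continuous coefficients, the equilibrium maximum principle follows from one product rule and Gronwall's inequality. It holds at every time in terms of right means, and at almost every time in terms of point values. Random coefficients are not covered, since the remainder would then no longer depend only on the conditional mean of the variation.}

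\section{Appendix: Proofs of the lemmas}

\textbf{A.1. Proof of Lemma \ref{sep}.} Let $\mathbb K$ be the Hilbert space $L^2(0,T;S^n)\times S^n$. For $g=(Q^\circ,G^\circ)\in\mathbb K$, let $(p^g,\bq^g)$ solve the BSDE of (F1) on $[0,T]$ with $h=-Q^\circ\hat X$ and $\zeta=-G^\circ\hat X(T)$. The map $g\mapsto(p^g,\bq^g)$ is linear and bounded from $\mathbb K$ to $\SF\times\LL$.

Put $g(t)=(Q(t\wedge\cdot,\cdot),G(t))$. This is a continuous curve in $\mathbb K$, and it is $\frac12$-H\"older when $Q$ and $G$ are. Applying $\E^t$ to \eqref{pi}, we see that $(p^{g(t)}+\E^t\pi(\cdot;t),\,\bq^{g(t)})$ solves \eqref{adj1} on $[t,T]$. Choose an orthonormal basis $g_i=(Q_i,G_i)$ of $\mathbb K$, and set
\[
k_i(t)=\ip{g(t)}{g_i},\qquad (p_i,\bq_i)=(p^{g_i},\bq^{g_i}).
\]
Then $k$ has the stated regularity, and \eqref{series} follows from uniqueness in (F1).

To prove \eqref{HS}, let $I_i(s)=\int_0^sQ_i\hat X\,d\tau$. The pair $(p_i-I_i,\bq_i)$ solves the BSDE of (F1) with $h=A^\top I_i$ and $\zeta=-G_i\hat X(T)-I_i(T)$. Hence
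\begin{equation}\label{shift}
\E\int_0^T\big(|p_i|^2+|\bq_i|^2\big)ds\le K\,\E\Big[|G_i\hat X(T)|^2+|I_i(T)|^2+\int_0^T|I_i|^2ds\Big].
\end{equation}
For fixed $\omega$ and $s$, each coordinate of $G^\circ\hat X(T)$ and of $\int_0^sQ^\circ\hat X\,d\tau$ is a linear functional of $g$, of norm at most $K\|\hat X\|_\infty$. By Parseval's identity,
\[
\sum_i\big(|G_i\hat X(T)|^2+|I_i(s)|^2\big)\le K\|\hat X\|_\infty^2 .
\]
Summing \eqref{shift} over $i$ gives \eqref{HS}.\qed

\bigskip
\noindent\textbf{A.2. Proof of Lemma \ref{exp}.} We omit the fixed parameter $t$ from the weights and the adjoint processes. Let $w=v1_{[t,t+\eps)}$, and let $\hat X+Y$ be the state controlled by $u^\eps$ from $(t,\hat X(t))$. Then
\[
dY=(AY+Bw)\,ds+(\bC Y+\bD w)\,dM,\qquad Y(t)=0 .
\]
The conditional mean $\bar Y=\E^tY$ solves $\bar Y'=A\bar Y+Bw$ with $\bar Y(t)=0$, so Gronwall's inequality gives
\begin{equation}\label{mean}
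\|\bar Y\|_\infty\le K\eps|v| .
\end{equation}
Put
\[
\eta=p+\tfrac12PY,\qquad a=Q\big(\hat X+\tfrac12Y\big)+\bar Q\,\E^t\hat X .
\]
Expanding the squares in \eqref{cost} and using the terminal values of $p$ and $P$, we get
\begin{equation}\label{squares}
\begin{aligned}
J(t,\hat X(t),u^\eps)-J(t,\hat X(t),\hat u)
={}&\E^t\Big[\int_t^T\big(\ip{a}{Y}+\ip{R(\hat u+\tfrac12w)}{w}\big)ds-\ip{\eta(T)}{Y(T)}\Big]\\
&+\frac12\int_t^T\ip{\bar Q\bar Y}{\bar Y}\,ds+\frac12\ip{\bar G\bar Y(T)}{\bar Y(T)} .
\end{aligned}
\end{equation}
Since $P$ is deterministic and absolutely continuous, \eqref{adj1} and \eqref{adj2} give
\[
d\eta=\big\{-A^\top\eta-\bC^*(\bq+\tfrac12P\bC Y)+a+\tfrac12PBw\big\}\,ds+\big\{\bq+\tfrac12P\bC Y+\tfrac12P\bD w\big\}\,dM .
\]
Apply (F2) to $\eta$ and $Y$. The terms $\ip{\eta}{AY}$ and $\ip{\bq+\frac12P\bC Y}{\bC Y}$ cancel. With $S=B^\top P+\bD^*P\bC$, what remains is
\[
\E^t\ip{\eta(T)}{Y(T)}=\E^t\int_t^T\Big(\ip{a}{Y}+\ip{B^\top p+\bD^*\bq+\tfrac12\bD^*P\bD w+SY}{w}\Big)ds .
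\]
Substitute this in \eqref{squares}. As $S$ is deterministic and $v$ is $\mathcal F_t$-measurable, $\E^t\ip{SY}{v}=\ip{S\bar Y}{v}$. We obtain the formula of the lemma with the exact remainder
\[
\rho_\eps=-\int_t^{t+\eps}\ip{S\bar Y}{v}\,ds+\frac12\int_t^T\ip{\bar Q\bar Y}{\bar Y}\,ds+\frac12\ip{\bar G\bar Y(T)}{\bar Y(T)} .
\]
It is continuous in $\eps$, and \eqref{mean} gives $|\rho_\eps|\le K\eps^2|v|^2$.\qed

\end{document}
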